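\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\def\mR{\mathbb{R}}
\def\mS{\mathcal{S}}
\def\mL{\mathcal{L}}
\def\mB{\mathcal{B}}
\def\mE{\mathcal{E}}
\def\wh{\widehat}
\def\one{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\Large Optimal Rates for Mini-batch Gradient Descent with Buffer}\\
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Buffered mini-batch gradient descent (BMGD) makes $R$ passes over $N$ observations stored on a hard drive, and trains for $T$ epochs on each buffer that it loads. For Polyak-\L ojasiewicz losses, Qi et al.\ (2023) bounded its excess loss by $R^{-2}$ times logarithmic factors that increase with $T$. We determine the exact order in $N$, $R$ and $T$. Let the individual losses have $\nu$-H\"older Hessians, where $\nu=0$ means that only Lipschitz gradients are assumed. The last iterate of BMGD then attains the rate $(NR^2)^{-1-\nu}+(NR^3)^{-1}+(NTR)^{-2}$, and no choice of per-pass learning rates does better. Reading the buffers back and forth, under a smooth cyclic learning rate, removes the middle term. The resulting rate is optimal among all mini-batch gradient schemes with learning rates at most the inverse smoothness constant and with at most half of the sample in memory. With Lipschitz Hessians and $T\ge R$, it equals $N^{-2}R^{-4}$. This is smaller by a factor $R^2$ than what any ordering of the data can achieve without reuse. The upper bounds are dimension-free, and hold in expectation and with high probability.
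\end{abstract}

\noindent{\bf KEYWORDS}: Buffered mini-batch gradient descent, Communication cost, Lower bound, Polyak-\L ojasiewicz condition, Random reshuffling

\section{Introduction}

When a dataset is too large for memory, reading it can take longer than computing with it. One remedy is to use the loaded data several times before discarding them, as in data echoing \citep{choi}. \citet{qi} studied a version of this idea called buffered mini-batch gradient descent (BMGD). In each of $R$ passes, the $N$ observations are split at random into $K$ buffers, and each buffer is trained on for $T$ epochs of $M$ mini-batches. Under the Polyak-\L ojasiewicz (P\L) condition, their Theorem 3 shows that, with probability $1-\delta$, the best of the $R$ iterates has excess loss
\begin{equation}\label{eq:qi}
O\Big[R^{-2}\log^2\{(MTK)^{1/2}R\}\log(KR/\delta)\Big].
\end{equation}
Their Theorem 4 treats diminishing learning rates. The bound \eqref{eq:qi} does not improve with $T$. It therefore leaves open how much accuracy can be gained by reusing a buffer.

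Much more is known for $T=1$, where BMGD is random reshuffling. \citet{ahn} obtained the rate $\widetilde O\{(NR^2)^{-1}\}$ for P\L\ losses, where $\widetilde O$ hides logarithms, and \citet{rajput20} gave a lower bound of this order. \citet{li26} recently proved the rate $\widetilde O\{(NR^2)^{-1-\nu}+(NR^3)^{-1}+(NR)^{-2}\}$ for a strongly convex global loss with a $\nu$-H\"older Hessian. Its last two terms are unavoidable even for quadratics \citep{safran}. Better orderings help up to a point. Reversing every second pass gives $\widetilde O\{(NR)^{-2}+(NR^5)^{-1}\}$ for quadratics \citep{rajput22}; see also \citet{nguyen}. Gradient balancing gives $\widetilde O\{(NR)^{-2}\}$ for P\L\ losses \citep{lu}. However, with a constant learning rate, no sequence of permutations improves on $(NR)^{-2}$ in the worst case \citep{cha}.

The rates we know of for reused data do not pass this barrier. For independent batches, echoing improves the optimization term of the error and leaves the statistical term unchanged \citep{agarwal}. For sequential federated learning, which takes several steps on each of a fixed set of data blocks, the bounds contain a term of order $R^{-2}$ for any number of local steps \citep{lilyu}. Two works suggest that more is possible. By backward error analysis, \citet{smith} found that the mean second-order effect of shuffling is a sum of diagonal terms, and that it weakens when each mini-batch is used for several smaller steps. \citet{shaw} viewed shuffling as operator splitting. For strongly convex losses and heavy ball momentum with step size $h$, they obtained stationary mean squared errors $O(h^3)$ under reshuffling and $O(h^4)$ under reversal. We build on both ideas. Our results concern plain gradient updates and P\L\ losses, and they identify the joint dependence on $N$, $R$ and $T$.

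This paper makes three contributions, summarized in Table \ref{tab}. First, we find the exact rate of BMGD. Under gradient smoothness alone, it improves \eqref{eq:qi} by a factor $N$ and holds for the last iterate. With smoother losses and enough buffer epochs, it is $(NR^3)^{-1}$. Second, we change only the order of the data and the learning rates, and obtain a rate as fast as $N^{-2}R^{-4}$. Third, we prove that no buffered scheme improves on this second algorithm by more than a constant factor, even if it is designed with full knowledge of the losses.

\begin{table}[ht]
\centering\small
\caption{Excess loss after $R$ passes, with problem constants fixed and $R$ at least polylogarithmic in $N$. Logarithmic factors are omitted in the first four rows only.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Reference & Method and loss class & Rate\\
\midrule
\citet{qi} & BMGD, P\L & $R^{-2}$\\
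\citet{ahn} & reshuffling, P\L & $(NR^2)^{-1}$\\
\citet{li26} & reshuffling, strongly convex & $(NR^2)^{-1-\nu}+(NR^3)^{-1}+(NR)^{-2}$\\
\citet{lu} & gradient balancing, P\L & $(NR)^{-2}$\\
\midrule
Theorem \ref{thm1} & BMGD, P\L & $(NR^2)^{-1-\nu}+(NR^3)^{-1}+(NTR)^{-2}$\\
Theorem \ref{thm2} & alternating BMGD, P\L & $(NR^2)^{-1-\nu}+(NTR)^{-2}$\\
Theorem \ref{thm3} & lower bound, all schemes & $(NR^2)^{-1-\nu}+(NTR)^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Section 2 explains the ideas and defines the two algorithms. Section 3 states and discusses the theorems, and Section 4 concludes. All proofs are in the Appendix.

\section{Methodology}

\subsection{The basic ideas}

We begin with an informal account. Let $h$ be the sum of the learning rates over one pass; eventually $h$ is of order $1/R$. During a pass, the iterate strays from the full-gradient path by about $h/\sqrt N$. The gradient errors cancel to first order at the end of the pass, and three effects remain.

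The first is the nonlinear response of the gradient to this excursion. It has size $(h/\sqrt N)^{1+\nu}$, and it cannot be avoided when half of the sample is out of memory. The second is the action of the Hessian of one mini-batch on the gradient error of an earlier one. After symmetrizing in time, only the action of each mini-batch on itself is left. This has size $h/(NT)$, which is where reuse helps. The third is a fluctuation with mean zero, which produces the term $(NR^3)^{-1}$. If one pass is replayed forward and backward, this fluctuation becomes periodic. A learning rate that rises and falls smoothly then averages it out almost exactly.

\subsection{Buffered mini-batch gradient descent}

Let $\mS=\{1,\dots,N\}$ with $N\ge2$, and let $\ell_i(\theta)$ be the loss of observation $i$ at $\theta\in\mR^q$. For a nonempty $\mB\subset\mS$, put $\mL_\mB=|\mB|^{-1}\sum_{i\in\mB}\ell_i$. The global loss is $\mL=\mL_\mS$, and the excess loss is $\Delta(\theta)=\mL(\theta)-\inf\mL$. Dots denote derivatives. The sample is fixed, so that probabilities refer only to the random partitions. Every algorithm in this paper uses the update
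\begin{equation}\label{eq:update}
\theta_s=\theta_{s-1}-\alpha_s\dot\mL_{\mB_s}(\theta_{s-1}).
\end{equation}

Let $N=KMn$. Draw a uniformly random ordered partition of $\mS$ into $K$ buffers of equal size. For each buffer in turn, draw $T$ independent uniformly random ordered partitions into $M$ mini-batches of size $n$. We call the resulting list $\mB_1,\dots,\mB_S$ a {\it sweep}. Its length is $S=KTM=NT/n$. Running a sweep costs $N$ reads from the hard drive and $NT$ gradient evaluations.

In its $r$-th iteration, the BMGD algorithm of \citet{qi} draws a new sweep with $T_r$ buffer epochs, and runs \eqref{eq:update} along it with a constant learning rate $\alpha^{(r)}$. Both $T_r$ and $\alpha^{(r)}$ are deterministic. We write $\wh\theta_r$ for the resulting iterate, and set
\[
h_r=\alpha^{(r)}KT_rM,\qquad \Delta_0=\Delta(\wh\theta_0).
\]

\subsection{Alternating sweeps}

Let $L$ and $\kappa$ be the smoothness constant and the condition number defined in Section 3.1. For an integer $m\ge1$, a {\it cycle of order $m$} draws one sweep and runs the list
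\[
\mB_1,\dots,\mB_S,\mB_S,\dots,\mB_1
\]
a total of $8m^2$ times. Put $W=8mS$, so that the cycle has $2mW$ updates. Its $s$-th learning rate is the deterministic number
\begin{equation}\label{eq:window}
\alpha_s=\frac{1}{6LmW}\,P\big(1\le s-U_1-\dots-U_m\le mW\big),
\end{equation}
where $U_1,\dots,U_m$ are independent and uniform on $\{0,\dots,W-1\}$. These learning rates form a warm-up followed by a cool-down, and they sum to $1/(6L)$. Algorithm \ref{alg} runs cycles of slowly increasing order.

\begin{algorithm}[ht]
\caption{Alternating BMGD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\wh\theta_0$, $K$, $M$, $T$, the number of passes $R$, and the constants $L$ and $\kappa$.
\STATE Set $m_0=\lceil2\log_2N\rceil$ and $b_0=\lfloor R/(32m_0^2)\rfloor$.
\FOR{$b=1,2,\dots$}
\STATE Set $x_b=m_0\exp\{(b-b_0)_+/(96\kappa)\}$ and $m_b=\lceil x_b\rceil$.
\STATE Stop if $16(m_1^2+\dots+m_b^2)>R$.
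\STATE Run a cycle of order $m_b$ from the current iterate, with a new sweep.
\ENDFOR
\ENSURE The last iterate $\wh\theta_{\rm alt}$.
\end{algorithmic}
\end{algorithm}

A reversed sweep also visits the buffers one at a time. Hence Algorithm \ref{alg} holds one buffer in memory, and needs at most $NR$ reads and $NTR$ gradient evaluations, as BMGD does. It stores the index order of the current sweep, but no gradients and no momentum.

\section{Theoretical Results}

\subsection{Convergence analysis for BMGD}

We work under the following conditions.
\begin{itemize}
\item[(C1)] ({\sc Smoothness}) Every $\dot\ell_i$ is $L$-Lipschitz on $\mR^q$, and $\inf\mL>-\infty$.
\item[(C2)] ({\sc Gradient Deviation}) The iterates lie in a set $\Theta\subset\mR^q$ on which $\|\dot\ell_i-\dot\mL\|\le\sigma$ for all $i$, where $\sigma>0$.
\item[(C3)] ({\sc P\L\ Condition}) On $\Theta$, we have $\|\dot\mL\|^2\ge2\mu\Delta$, where $0<\mu\le L$. Put $\kappa=L/\mu$.
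\item[(C4)] ({\sc H\"older Exponent}) Either $\nu=0$ and $H=L$, or $0<\nu\le1$ and $\|\ddot\ell_i(\theta)-\ddot\ell_i(\theta')\|\le H\|\theta-\theta'\|^\nu$ for all $i,\theta,\theta'$.
\end{itemize}
Conditions (C1)--(C3) correspond to (A1)--(A4) of \citet{qi}. We impose smoothness on each observation and on all of $\mR^q$, whereas they state it for mini-batches on $\Theta$. On the other hand, $\Theta$ need not be compact, and their gradient bound $G$ gives (C2) with $\sigma=2G$. Condition (C4) is no restriction when $\nu=0$. Convexity is not assumed.

Throughout, $C$ and $c$ are positive absolute constants, and $a\lesssim b$ means $a\le Cb$. For a random vector $Z$, let $\|Z\|_p=(E\|Z\|^p)^{1/p}$. Our bounds hold for every $p\ge2$. They control the expectation, and Markov's inequality gives $\Delta\le e\|\Delta\|_p$ with probability at least $1-\delta$ when $p=\log(e^2/\delta)$.

\begin{theorem}[BMGD]\label{thm1}
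Assume (C1)--(C4), and let $p\ge2$.

\noindent(a) If $h_r\le1/(6L)$ for all $r$, then
\[
\|\Delta(\wh\theta_R)\|_p\le\Delta_0\prod_{r=1}^R(1-\mu h_r)+C\sum_{r=1}^Rh_r\mE_r\prod_{j=r+1}^R(1-\mu h_j),
\]
where
\[
\mE_r=H^2\Big(\frac{p\sigma^2h_r^2}{N}\Big)^{1+\nu}+\frac{p^2\sigma^2(Lh_r)^3}{N}+\frac{\sigma^2(Lh_r)^2}{(NT_r)^2}.
\]
For $\nu=0$, the last two terms of $\mE_r$ can be omitted.

\noindent(b) If $R\ge2$, $T_r=T$ and $1/h_r=6L+\mu(r-R/2)_+/8$, then
\[
\|\Delta(\wh\theta_R)\|_p\le\Delta_0e^{-R/(18\kappa)}+\frac{Cp^2}{\mu}\bigg\{H^2\Big(\frac{\sigma^2}{\mu^2NR^2}\Big)^{1+\nu}+\frac{\kappa^3\sigma^2}{NR^3}+\frac{\kappa^2\sigma^2}{(NTR)^2}\bigg\}.
\]
\end{theorem}

Theorem \ref{thm1} is proved in Appendix A.3. It has three consequences. First, take $\nu=0$ and the learning rate in Theorem 3 of \citet{qi}. That is, let $h_r=2\lambda/(\mu R)$, where $\lambda=\log\{(MTK)^{1/2}R\}$ and $R\ge12\kappa\lambda$. Part (a) gives, with probability at least $1-\delta$,
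\[
\Delta(\wh\theta_R)\le\frac{e\Delta_0}{MTKR^2}+\frac{CL^2\sigma^2}{\mu^3}\cdot\frac{\lambda^2\log(e^2/\delta)}{NR^2}.
\]
This is their bound with the main term divided by $N$, and it applies to the last iterate.

Second, the weights of the $\mE_r$ in part (a) sum to at most $C/\mu$, and each tends to zero if $\sum_rh_r=\infty$. So $h_r\to0$ and $\sum_rh_r=\infty$ suffice for convergence. The condition $\sum_rh_r^3<\infty$ used with their Theorem 4 is not needed.

Third, for $T=1$ the order in part (b) is the one found by \citet{li26} under strong convexity. That work needs H\"older continuity only for the global Hessian. The main new feature here is the factor $T^{-2}$. If $\nu\ge1/2$ and $T^2\ge R/N$, the rate is $(NR^3)^{-1}$, so reuse raises the exponent of $R$ from two to three. This gain appears only when $R$ exceeds $N$. Alternating sweeps remove that limitation.

\subsection{Convergence analysis for alternating BMGD}

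\begin{theorem}[Alternating BMGD]\label{thm2}
Assume (C1)--(C4), and let $p\ge2$ and $R\ge32m_0^2$. Then
\[
\|\Delta(\wh\theta_{\rm alt})\|_p\le\Delta_0e^{-R/(384\kappa m_0^2)}+\frac{Cp^2}{\mu}\bigg\{H^2\Big(\frac{\sigma^2}{\mu^2NR^2}\Big)^{1+\nu}+\frac{\kappa^4\sigma^2}{N^2R^4}+\frac{\kappa^2\sigma^2}{(NTR)^2}\bigg\}.
\]
\end{theorem}

Appendix A.4 gives the proof. Fix $L,\mu,\sigma,H$ and $\Delta_0$. Once $R$ exceeds a constant multiple of $\log^3N$, the first term is negligible and
\begin{equation}\label{eq:rate}
E\Delta(\wh\theta_{\rm alt})=O\big\{(NR^2)^{-1-\nu}+(NTR)^{-2}\big\}.
\end{equation}
The bound does not depend on the dimension, the number of buffers or the mini-batch size. For $\nu=1$ and $T\le R$, it is of order $(NTR)^{-2}$. Thus $R$ passes with $T$ buffer epochs achieve what the best ordering achieves with $TR$ passes. The computation is the same, and the communication is divided by $T$. At $T=R$ the rate is $N^{-2}R^{-4}$.

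\subsection{Lower bounds}

For $R,T\ge1$, a {\it buffered scheme with budget $(R,T)$} is any finite sequence of updates \eqref{eq:update} with $0\le\alpha_s\le1/L$ such that:
\begin{itemize}
\item[(i)] the memory never holds more than $N/2$ observations, and it holds $\mB_s$ at update $s$;
\item[(ii)] at most $NR$ observations are read into memory, counting repetitions;
\item[(iii)] $\sum_s|\mB_s|\le NTR$.
\end{itemize}
The memory contents, mini-batches, batch sizes and learning rates may change at every update and may depend on the losses in any way. For $K\ge2$, the algorithms in Theorems \ref{thm1}(b) and \ref{thm2} are buffered schemes.

\begin{theorem}[Optimality]\label{thm3}
Let $N\ge2$ and $0\le\nu\le1$. There are two problems on $\mR^{N+1}$, each with strongly convex individual losses and an initial value with $\Delta_0\le1/2$, that satisfy (C1)--(C4) with $L=H=\sigma=2$ and $\mu=1/2$ and have the following properties.

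\noindent(a) On the first problem, every iterate of every buffered scheme with budget $(R,T)$ satisfies
\[
\Delta(\theta_s)\ge c\big\{(NR^2)^{-1-\nu}+(NTR)^{-2}\big\}.
\]
\noindent(b) On the second problem, BMGD with $K\ge2$ and any deterministic $T_r$ and $\alpha^{(r)}\in[0,1/L]$ satisfies $E\Delta(\wh\theta_R)\ge c(NR^3)^{-1}$.
\end{theorem}

The proof is in Appendix A.5. Part (a) shows that \eqref{eq:rate} is optimal in $N$, $R$ and $T$ simultaneously. Parts (a) and (b) together show that all three polynomial terms in Theorem \ref{thm1}(b) are needed. In particular, reuse improves the optimal rate until $T$ reaches the order $R^\nu N^{-(1-\nu)/2}$, and not afterwards. For $\nu=0$ the optimal rate is $(NR^2)^{-1}$ for every $T$, so some regularity beyond (C1) is necessary for reuse to improve it. For $\nu=1$ the losses in part (a) are real analytic, so higher smoothness does not lead past $R^{-4}$. This parallels the order-two barrier for splitting methods with positive coefficients \citep{sheng,suzuki}. The theorem concerns updates of the form \eqref{eq:update}. It does not cover variance-reduced methods \citep{johnson}, which converge linearly by correcting the gradients.

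\subsection{Generalized linear models}

Least squares satisfies (C4) with $\nu=1$ and $H=0$. Logistic regression with bounded covariates satisfies (C1), (C2) and (C4) with $\nu=1$, because the first three derivatives of $\log(1+e^t)$ are bounded. Suppose that the iterates and the global minimizer $\wh\theta$ lie in a bounded convex set $\Theta$ on which $\mL$ is $\mu$-strongly convex. Then (C1)--(C4) hold for both models, and $\|\theta-\wh\theta\|^2\le2\Delta(\theta)/\mu$ on $\Theta$. If the constants do not depend on $N$, Theorem \ref{thm1}(b) gives $\sqrt N(\wh\theta_R-\wh\theta)\to0$ in probability whenever $R\ge19\kappa\log N$. Thus BMGD shares the limiting distribution of $\wh\theta$ after logarithmically many passes, for every $T$. The same conclusion from \eqref{eq:qi} requires $R\gg\sqrt N$. In the range of \eqref{eq:rate}, alternating BMGD with $T\ge R$ gives $\|\wh\theta_{\rm alt}-\wh\theta\|=O_P(N^{-1}R^{-2})$.

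\section{Concluding remarks}

We have determined how the accuracy of buffered gradient descent depends on the sample size, the number of passes and the number of buffer epochs. For losses with Lipschitz Hessians, the exponent of $R$ is two without reuse, three for BMGD and four for alternating BMGD. No buffered scheme exceeds four.

Some questions remain. Our lower bounds fix the condition number, and we do not claim that the powers of $\kappa$ or the requirement $R\gtrsim\log^3N$ are optimal. The lower bounds also use dimension $N+1$, and buffers chosen from the data may do better in low dimension. Finally, we have not optimized the numerical constants in Algorithm \ref{alg} or tested it empirically.

\appendix
\section{Appendix: Proofs}

\subsection{Two preliminary lemmas}

The first lemma is a moment bound for polynomials in a random permutation. It is proved by the classical method of moments.

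\begin{lemma}\label{lem:poly}
Let $z_1,\dots,z_N$ be elements of a normed space with $\sum_iz_i=0$ and $\|z_i\|\le1$. Let $\pi$ be a uniform permutation of $\mS$, let $I\subset\mS$ have $d\ge1$ elements, and let $k\in\{1,2,3\}$. For each $a\in I^k$, let $\Phi_a$ be a deterministic $k$-linear map into $\mR^q$ of norm at most $w$. Then, for $p\ge2$,
\[
\Big\|d^{-k}\sum_{a\in I^k}\Phi_a(z_{\pi(a_1)},\dots,z_{\pi(a_k)})\Big\|_p\lesssim w\min\{1,p/d\}^{k/2}.
\]
\end{lemma}

\begin{proof}
The bound $w$ is trivial. For the other bound, we may assume that $w=1$ and that $p$ is an even integer. Put $j=kp$. The $p$-th power of the Euclidean norm of the sum expands as $\sum_{a\in I^j}\phi_a(z_{\pi(a_1)},\dots,z_{\pi(a_j)})$, where the $\phi_a$ are real $j$-linear forms of norm at most one. It suffices to bound its mean by $(10dj)^{j/2}$. This is trivial if $d\le2j$, so assume $N\ge d>2j$.

Call an entry of $a$ single if its value occurs only once in $a$. We claim that, if $a$ has at least $s$ single entries, then every form $\phi$ of norm at most one satisfies
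\[
|E\phi(z_{\pi(a_1)},\dots,z_{\pi(a_j)})|\le(2j/N)^{s/2}.
\]
This is clear for $s\le0$. Otherwise suppose that $a_1$ is single, and let $D$ be the set of the other values in $a$. Given the restriction of $\pi$ to $D$, the mean of $z_{\pi(a_1)}$ is $-(N-|D|)^{-1}\sum_{b\in D}z_{\pi(b)}$. Replacing $a_1$ by $b\in D$ leaves at least $s-2$ single entries, and $|D|/(N-|D|)\le2j/N$. The claim follows by induction.

Now count the tuples with exactly $s$ single entries. These entries can be chosen in at most $\binom jsd^s$ ways. The others take at most $l=\lfloor(j-s)/2\rfloor$ values, so they can be chosen in at most $\binom dll^{j-s}\le(ed)^lj^{j-s-l}\le(edj)^{(j-s)/2}$ ways. Since $d\le N$, the mean is at most
\[
\sum_{s=0}^j\binom js(2dj)^{s/2}(edj)^{(j-s)/2}=(\sqrt2+\sqrt e)^j(dj)^{j/2}\le(10dj)^{j/2}.\qedhere
\]
\end{proof}

The second lemma is a standard recursion. The device of keeping the learning rate constant for half of the run and then decreasing it is taken from \citet{stich}.

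\begin{lemma}\label{lem:rec}
Let nonnegative numbers satisfy $D_j\le(1-\mu\tau_j)D_{j-1}+\tau_j\varepsilon_j$ and $\mu\tau_j\le1$ for $j\ge1$. If $\varepsilon_j\ge(1-\mu\tau_j/2)\varepsilon_{j-1}$ for $j\ge2$, then $D_j\le D_0\exp(-\mu\sum_{i\le j}\tau_i)+2\varepsilon_j/\mu$.
\end{lemma}

\begin{proof}
The case $j=1$ is immediate. For the induction step, put $x=\mu\tau_j$. Since $1-x\le(1-x/2)^2$, we have $2(1-x)\varepsilon_{j-1}+x\varepsilon_j\le2\varepsilon_j$.
\end{proof}

\subsection{Analysis of one stage}

A {\it stage} is either one BMGD iteration or one cycle. Condition on the past, so that its starting point $\theta_0\in\Theta$ is fixed. Number its updates $1,\dots,\bar s$, and put $\alpha_s=0$ for all other integers $s$. Let $\alpha$ be the constant learning rate in an iteration, and $\alpha=1/(6LmW)$ in a cycle. Put $h=\alpha S$ and $\tau=\sum_s\alpha_s$; we may assume $\tau>0$. In both cases,
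\begin{equation}\label{eq:stage}
0\le\alpha_s\le\alpha,\qquad\sum_s|\alpha_s-\alpha_{s-1}|\le2\alpha,\qquad\alpha\bar s\le2\tau,\qquad L\tau\le1/6.
\end{equation}
For a cycle, the second inequality holds because \eqref{eq:window} is $\alpha$ times a mixture of indicators of intervals.

Let $g=\dot\mL(\theta_0)$ and $\xi^i=\dot\ell_i(\theta_0)-g$. Let $A^i=\ddot\ell_i(\theta_0)$ if $\nu>0$, and $A^i=0$ if $\nu=0$. Then $\|A^i\|\le L$ and
\begin{equation}\label{eq:taylor}
\|\dot\ell_i(\theta_0+v)-\dot\ell_i(\theta_0)-A^iv\|\le H\|v\|^{1+\nu}\qquad\text{for all }v.
\end{equation}
Put $A=N^{-1}\sum_iA^i$ and $B^i=A^i-A$. Write $\xi_s$, $A_s$ and $B_s$ for the averages of $\xi^i$, $A^i$ and $B^i$ over the mini-batch of update $s$. Define the linearized fluctuation by
\begin{equation}\label{eq:v}
v_0=0,\qquad v_s=v_{s-1}-\alpha_s(\xi_s+A_sv_{s-1}).
\end{equation}

\begin{lemma}\label{lem:descent}
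For any vector $Z$, define $\beta$ by $\tau\beta=\|v_{\bar s}-Z\|+2H\sum_s\alpha_s\|v_{s-1}\|^{1+\nu}$. Then
\[
\Delta(\theta_{\bar s})\le(1-\mu\tau)\Delta(\theta_0)+g^\top Z+2L\|Z\|^2+4\tau\beta^2.
\]
\end{lemma}

\begin{proof}
Let $t_s=\sum_{j\le s}\alpha_j$ and $u_s=\theta_s-\theta_0+t_sg-v_s$. Then
\[
u_s-u_{s-1}=-\alpha_s\big\{\dot\mL_{\mB_s}(\theta_{s-1})-\dot\mL_{\mB_s}(\theta_0)-A_sv_{s-1}\big\}.
\]
Insert the point $\theta_0+v_{s-1}$, and use (C1) and \eqref{eq:taylor}. This gives
\[
\|u_s-u_{s-1}\|\le\alpha_s\big(L\|u_{s-1}\|+Lt_{s-1}\|g\|+H\|v_{s-1}\|^{1+\nu}\big).
\]
Since $\sum_s\alpha_st_{s-1}\le\tau^2/2$ and $L\tau\le1/6$, summation yields
\[
\tfrac56\max_s\|u_s\|\le\tfrac1{12}\tau\|g\|+H\sum_s\alpha_s\|v_{s-1}\|^{1+\nu}.
\]
Hence $\|\theta_{\bar s}-\theta_0+\tau g-Z\|\le\tau\|g\|/10+\tau\beta$. By smoothness,
\[
\mL(\theta_{\bar s})-\mL(\theta_0)\le g^\top Z-0.9\tau\|g\|^2+\tau\beta\|g\|+\tfrac32L\big(1.21\tau^2\|g\|^2+\tau^2\beta^2+\|Z\|^2\big).
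\]
Using $\beta\|g\|\le\|g\|^2/12+3\beta^2$, we bound the right side by $g^\top Z-\tau\|g\|^2/2+4\tau\beta^2+2L\|Z\|^2$. Now apply (C3).
\end{proof}

We next bound the moments of $v_s$. The law of a sweep is invariant under relabeling the observations. So we may write the mini-batch of update $s$ as $\pi(I_s)$, where $(I_s)$ has the same law as the mini-batch sequence and $\pi$ is an independent uniform permutation. We apply Lemma \ref{lem:poly} conditionally on $(I_s)$, and the resulting bounds do not depend on $(I_s)$.

For $a\in\mS$, set $c_s(a)=(N/n)1\{a\in I_s\}-1$ and $\bar c_s(a)=\sum_{j=1}^sc_j(a)$. Then
\[
\xi_s=N^{-1}\sum_ac_s(a)\xi^{\pi(a)},\qquad B_s=N^{-1}\sum_ac_s(a)B^{\pi(a)}.
\]
Each observation occurs exactly $T$ times in a sweep, and $NT/n=S$. Therefore
\begin{equation}\label{eq:c}
\sum_{s\in\text{sweep}}c_s(a)=0,\qquad\sum_{s\in\text{sweep}}|c_s(a)|\le2S,\qquad|\bar c_s(a)|\le S,\qquad\sum_s\alpha_s|c_s(a)|\le4\tau.
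\end{equation}

Take $z_i=(\xi^i/\sigma,B^i/(2L))$, normed by the larger of the Euclidean and operator norms. We call an average as in Lemma \ref{lem:poly}, with $I=\mS$, a {\it polynomial of degree $k$ and size $w$}. Its $\|\cdot\|_p$ norm is $\lesssim w\epsilon^k$, where $\epsilon=\min\{1,p/N\}^{1/2}$. Applying Lemma \ref{lem:poly} with $I=I_s$ instead gives
\begin{equation}\label{eq:diag}
\|B_s\xi_s\|_p\lesssim pL\sigma/n.
\end{equation}
In all such bounds, replacing $p$ by $2p$ or $4p$ changes only the absolute constant.

\begin{lemma}\label{lem:v}
We have $v_s=y_s+d_s$, where $y_s$ is a polynomial of degree one and size $4h\sigma$, and $\|d_s\|_p\lesssim h\sigma\epsilon^2$. Consequently $\|v_s\|_p\lesssim h\sigma\epsilon$, and
\begin{equation}\label{eq:holder}
\Big\|H\sum_s\alpha_s\|v_{s-1}\|^{1+\nu}\Big\|_{2p}\lesssim\tau H(h\sigma\epsilon)^{1+\nu}.
\end{equation}
\end{lemma}

\begin{proof}
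Define $y_s$ by \eqref{eq:v} with $A$ in place of $A_s$. Then $y_s=N^{-1}\sum_aY_s(a)\xi^{\pi(a)}$, where the matrices $Y_s(a)$ do not depend on $\pi$ and satisfy
\[
Y_s(a)=-\sum_{j\le s}\alpha_jc_j(a)\,\mathrm{Id}-\sum_{j\le s}\alpha_jAY_{j-1}(a).
\]
By summation by parts, \eqref{eq:stage} and \eqref{eq:c}, the first sum has norm at most $3h$. Since $L\tau\le1/6$, we get $\max_s\|Y_s(a)\|\le4h$. Next,
\[
d_s=-\sum_{j\le s}\alpha_jB_jy_{j-1}-\sum_{j\le s}\alpha_jA_jd_{j-1}.
\]
By the last bound in \eqref{eq:c}, the first sum is a polynomial of degree two and size $\lesssim L\tau h\sigma\le h\sigma$. The second has $\|\cdot\|_p$ norm at most $\max_j\|d_j\|_p/6$. This proves the bound on $d_s$. The other claims follow from Minkowski's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Consider iteration $r$. Here $\bar s=S$, $\tau=h=h_r$ and $T=T_r$. Since $\sum_{s\le S}\xi_s=0$, two applications of \eqref{eq:v} give
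\[
v_S=V+V',\qquad V=\alpha^2\sum_{j<s}A_s\xi_j,\qquad V'=\alpha^2\sum_{j<s}A_sA_jv_{j-1}.
\]
For each $s$, the vector $\alpha\sum_{j<s}\xi_j$ is a polynomial of degree one and size $h\sigma$. With Lemma \ref{lem:v}, this shows
\[
\|V\|_{2p}\lesssim Lh^2\sigma\epsilon,\qquad\|V'\|_{2p}\lesssim L^2h^3\sigma\epsilon.
\]

We compute the mean of $V$ by symmetry, in the spirit of \citet{smith}. A sweep and its reversal have the same law, so $E\sum_{j<s}A_s\xi_j=E\sum_{j>s}A_s\xi_j$. The sum over all pairs $(j,s)$ is zero, and $E\xi_s=0$. Hence, by \eqref{eq:diag} with $p=2$,
\[
EV=-\frac{\alpha^2}2\sum_{s=1}^SE(B_s\xi_s),\qquad\|EV\|\lesssim\frac{\alpha^2SL\sigma}{n}=\frac{Lh^2\sigma}{NT}.
\]
Apply Lemma \ref{lem:descent} with $Z=V-EV$. The last two displays, \eqref{eq:holder} and $Lh\le1$ give
\begin{equation}\label{eq:rem}
\big\|2L\|Z\|^2+4h\beta^2\big\|_p\lesssim h\mE_r.
\end{equation}
This holds conditionally on the past, and hence unconditionally. If $\nu=0$, then $V=V'=Z=0$, and only the first term of $\mE_r$ arises.

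It remains to handle $g^\top Z$. From here on, the norms are unconditional. We use the following inequality of \citet{rio}: if $p\ge2$ and the real random variables $X,Y\in L^p$ satisfy $E(Y\mid X)=0$, then
\[
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.
\]
Take $X=(1-\mu h)\Delta(\wh\theta_{r-1})$ and $Y=g^\top Z$, both of which take finitely many values. Condition (C1) gives $\|g\|^2\le2L\Delta(\wh\theta_{r-1})\le3LX$. The conditional bound on $V$ then gives $\|Y\|_p^2\lesssim L^3h^4\sigma^2(p/N)\|X\|_p$. Therefore
\[
\|X+Y\|_p\le\|X\|_p+Cp^2L^3h^4\sigma^2/N.
\]
Together with \eqref{eq:rem}, this shows
\[
\|\Delta(\wh\theta_r)\|_p\le(1-\mu h_r)\|\Delta(\wh\theta_{r-1})\|_p+Ch_r\mE_r.
\]
Iterating proves (a).

In (b), we have $1/h_r-1/h_{r-1}\le\mu/8$, so $h_r/h_{r-1}\ge1-\mu h_r/8$. The powers of $h_r$ in $\mE_r$ lie between two and four, so $\mE_r\ge(1-\mu h_r/2)\mE_{r-1}$. Moreover, $h_R\le16/(\mu R)$ and $\sum_rh_r\ge\lfloor R/2\rfloor/(6L)\ge R/(18L)$. Lemma \ref{lem:rec} completes the proof.\qed

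\subsection{Proof of Theorem \ref{thm2}}

Consider a cycle of order $m$. Here $\tau=1/(6L)$ and $h=1/(48Lm^2)$. Steps 1 and 2 show that
\begin{equation}\label{eq:key}
\|v_{\bar s}\|_p\lesssim\tau\sigma\Big\{2^{-m}+\frac{p(Lh)^2}{N}+\frac{pLh}{NT}\Big\}.
\end{equation}
For every integer $s$, define the deterministic matrices $\Pi_s=\prod_{j>s}(\mathrm{Id}-\alpha_jA)$ and $f_s=\alpha_s\Pi_s$. Solving \eqref{eq:v} gives
\begin{equation}\label{eq:duhamel}
v_{\bar s}=-\sum_sf_s\xi_s-\sum_sf_sB_sv_{s-1}.
\end{equation}
Let $\nabla$ denote the backward difference in $s$. We have $\|\Pi_s\|\le e^{1/6}\le2$ and $\nabla\Pi_s=Af_s$. By \eqref{eq:stage}, it follows that
\begin{equation}\label{eq:tv}
\|f_s\|\le2\alpha,\qquad\sum_s\|\nabla f_s\|\lesssim\alpha,\qquad\sum_s\|\nabla(\alpha_sf_s)\|\lesssim\alpha^2.
\end{equation}

{\sc Step 1: the first sum in \eqref{eq:duhamel}.} Smooth weights are a known way to accelerate the averaging of oscillations \citep{das}, and cutoffs built by repeated convolution are classical \citep{hormander}. We prove the discrete estimate needed here.

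Put $\omega=1/(4S)=2m/W$. The sequence $\alpha_s/\alpha$ is the convolution of an indicator with $m$ uniform probability mass functions. The difference of each of these mass functions has $\ell^1$ norm $2/W$. Hence $|\nabla^j\alpha_s|\le\alpha(\omega/m)^j$ for $j\le m$. We claim that
\[
\sup_s\|\nabla^k\Pi_s\|\le2\omega^k,\qquad\sup_s\|\nabla^kf_s\|\le6\alpha\omega^k\qquad(0\le k\le m).
\]
The first bound holds for $k=0$. If it holds up to order $k$, the Leibniz rule for differences gives $\|\nabla^kf_s\|\le2\alpha\omega^k(1+1/m)^k\le6\alpha\omega^k$. Then $\|\nabla^{k+1}\Pi_s\|\le6L\alpha\omega^k=24Lh\omega^{k+1}\le2\omega^{k+1}$. This proves the claim.

Extend $c_s(a)$ to all integers with period $2S$. A periodic sequence with mean zero has a periodic antidifference with mean zero, and the latter is bounded by its oscillation. By \eqref{eq:c}, the first such antidifference of $c_s(a)$ is bounded by $2S$. Each further antidifference multiplies the bound by at most $2S$. Now $f_s$ vanishes outside $1\le s\le\bar s-m$, so $\nabla^mf_s$ vanishes outside $1\le s\le\bar s$. Summing by parts $m$ times, we obtain
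\[
\Big\|\sum_sf_sc_s(a)\Big\|\le(2S)^m\cdot\bar s\cdot6\alpha\omega^m\le12\tau2^{-m}.
\]
Thus $\|\sum_sf_s\xi_s\|\le12\tau\sigma2^{-m}$.

{\sc Step 2: the second sum in \eqref{eq:duhamel}.} Let $\Gamma_s=\sum_{j=1}^sB_j=N^{-1}\sum_a\bar c_s(a)B^{\pi(a)}$. It vanishes at the end of every sweep, and $\|\alpha\Gamma_s\|\le2Lh$. Multiplying a polynomial by $\alpha\Gamma_s$ raises its degree by one and multiplies its size by at most $2Lh$. Summation by parts and \eqref{eq:v} give $\sum_sf_sB_sv_{s-1}=J_1+J_2+J_3$, where
\[
J_1=\sum_{s=1}^{\bar s}(f_s-f_{s+1})\Gamma_sv_s,\qquad J_2=\sum_{s=1}^{\bar s}\alpha_sf_s\Gamma_sA_sv_{s-1},\qquad J_3=\sum_{s=1}^{\bar s}\alpha_sf_s\Gamma_s\xi_s.
\]

For $J_1$, write $v_s=y_s+d_s$ as in Lemma \ref{lem:v}. The vector $\alpha\Gamma_sy_s$ is a polynomial of degree two and size $8Lh^2\sigma$, and $\|\alpha\Gamma_sd_s\|_p\le2Lh\|d_s\|_p$. By \eqref{eq:tv}, we get $\|J_1\|_p\lesssim Lh^2\sigma\epsilon^2$.

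For $J_2$, write $A_sv_{s-1}=Ay_{s-1}+A_sd_{s-1}+B_sy_{s-1}$. By the same argument, the first two parts contribute $\lesssim\tau L^2h^2\sigma\epsilon^2$. The third part gives a polynomial of degree three and size
\[
\lesssim L^2h^2\sigma\max_a\sum_s\alpha_s|c_s(a)|\lesssim\tau L^2h^2\sigma.
\]
Since $\epsilon\le1$, we get $\|J_2\|_p\lesssim Lh^2\sigma\epsilon^2$.

For $J_3$, divide the cycle into periods of $2S$ updates. In each period, replace $\alpha_sf_s$ by its value at the first update of that period. Over one period, $\sum_s|\bar c_s(a)c_s(a')|\le4S^2$ for all $a,a'$. By \eqref{eq:tv}, the total replacement error is therefore a polynomial of degree two and size $\lesssim\alpha^2S^2L\sigma=Lh^2\sigma$.

We now use the reversal. For $1\le s\le S$, we have $\xi_{2S+1-s}=\xi_s$ and $\Gamma_{2S+1-s}=-\Gamma_{s-1}$. Hence the sum of $\Gamma_s\xi_s$ over any period equals
\[
\sum_{s=1}^S(\Gamma_s-\Gamma_{s-1})\xi_s=\sum_{s=1}^SB_s\xi_s.
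\]
This is the cancellation behind symmetric splitting \citep{strang} and the method of \citet{rajput22}. There are $\tau/h$ periods, and each has a weight of norm at most $2\alpha^2$. By \eqref{eq:diag},
\[
\|J_3\|_p\lesssim Lh^2\sigma\epsilon^2+\frac\tau h\cdot\frac{\alpha^2SpL\sigma}{n}=Lh^2\sigma\epsilon^2+\frac{\tau pLh\sigma}{NT}.
\]
Since $\epsilon^2\le p/N$ and $L\tau=1/6$, this proves \eqref{eq:key}.

{\sc Step 3: combining the cycles.} For $m\ge m_0$, we have $4^{-m}\le N^{-2}2^{-m}\lesssim(Lh)^4/N^2$. Put $\tilde h_b=1/(48Lx_b^2)$, which is at least the value of $h$ in cycle $b$. Let $D_b$ be the $\|\cdot\|_p$ norm of the excess loss after that cycle. Lemma \ref{lem:descent} with $Z=0$, together with \eqref{eq:holder} and \eqref{eq:key}, gives $D_b\le(1-\mu\tau)D_{b-1}+\tau\varepsilon_b$, where
\[
\varepsilon_b=Cp^2\bigg\{H^2\Big(\frac{\sigma^2\tilde h_b^2}{N}\Big)^{1+\nu}+\frac{\sigma^2(L\tilde h_b)^4}{N^2}+\frac{\sigma^2(L\tilde h_b)^2}{(NT)^2}\bigg\}.
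\]
We have $\varepsilon_b/\varepsilon_{b-1}\ge(x_{b-1}/x_b)^8\ge e^{-1/(12\kappa)}\ge1-\mu\tau/2$, so Lemma \ref{lem:rec} applies.

Let $b_1$ be the last cycle that is run. The first $b_0$ cycles use at most $R/2$ sweeps, so $b_1\ge b_0\ge R/(64m_0^2)$. This gives the exponential term. By the stopping rule,
\[
R<\frac R2+64\sum_{b=b_0+1}^{b_1+1}x_b^2\le\frac R2+C\kappa x_{b_1}^2.
\]
Hence $\tilde h_{b_1}\lesssim1/(\mu R)$. Substituting this into $2\varepsilon_{b_1}/\mu$ gives the remaining terms.\qed

\subsection{Proof of Theorem \ref{thm3}}

For part (a), we construct a quantity that is pushed upward whichever mini-batch is used. \citet{rajput22} used a monotone quantity in a similar way for permutations with a constant learning rate.

{\sc Step 1: the losses.} Write $\theta=(x,y)\in\mR^N\times\mR$ and $d=\|\theta\|$. Let $\zeta_i=\one_{\{i\}}-\one_\mS/N$, where $\one_U\in\mR^N$ is the indicator vector of $U$. Define
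\[
\psi(d)=\{d^2/(1+d^2)\}^{(1+\nu)/2},\qquad\Psi(\theta)=y\,\psi(\|\theta\|).
\]
The identity $d\psi'(d)=(1+\nu)\psi(d)/(1+d^2)$ gives
\begin{equation}\label{eq:psi}
\partial_y\Psi\ge\psi(d),\qquad\|\dot\Psi\|\le3\psi(d).
\end{equation}
It also gives $|\psi^{(j)}(d)|\lesssim\psi(d)d^{-j}$ for $j\le3$. In every dimension, the $j$-th derivative of $\|\theta\|$ has operator norm $\lesssim d^{1-j}$ for $j\le 3$. Since $\psi(d)\le\min\{1,d^{1+\nu}\}$, the second and third derivatives of $\Psi$ at $\theta\ne0$ have norms $\lesssim\min\{1,d^\nu\}$ and $\lesssim d^{\nu-1}$, respectively. Thus there is an absolute constant $c_0$ such that $\dot\Psi$ is $c_0$-Lipschitz and, for $\nu>0$, $\ddot\Psi$ is $\nu$-H\"older with constant $c_0$. For the H\"older property, use the bound on the second derivative when $\|\theta-\theta'\|\ge\|\theta\|/2$, and the bound on the third derivative otherwise.

Let $\eta=\min\{1/(4c_0),1/6\}$ and $\rho=\eta/30$. The first problem is
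\begin{equation}\label{eq:hard}
\ell_i(\theta)=\tfrac12\|\theta\|^2-\eta\Psi(\theta)+(1-\rho y)\zeta_i^\top x,\qquad\theta_0=(0,1).
\end{equation}
The gradient of $\ell_i-\|\theta\|^2/2$ is $1/2$-Lipschitz. So each $\ell_i$ is $1/2$-strongly convex, and (C1), (C3) and (C4) hold. Since $\sum_i\zeta_i=0$, the minimizer of $\mL$ is the origin. Hence $\Delta(\theta)\ge\|\theta\|^2/4$ and $\Delta_0\le1/2$.

Let $\zeta$ be the average of the $\zeta_i$ over a mini-batch $\mB$, so that $\|\zeta\|^2=1/|\mB|-1/N$. The mini-batch gradient $G=(G_x,G_y)$ satisfies
\begin{equation}\label{eq:G}
G=\theta-\eta\dot\Psi+\big((1-\rho y)\zeta,\,-\rho\zeta^\top x\big),\qquad\|G-(\zeta,0)\|\le2d.
\end{equation}
Let $\Theta=\{d\le2\}$. On $\Theta$ we have $\|G-\theta\|\le3\eta+1+2\rho\le2$. Since an update maps $\theta$ to $(1-\alpha)\theta-\alpha(G-\theta)$, the iterates stay in $\Theta$. Also $\|\dot\ell_i-\dot\mL\|\le1+2\rho\le2$ there, which is (C2).

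{\sc Step 2: a drift inequality.} Let $Q(\theta)=y+\rho(\|x\|^2-y^2)/2$. Its gradient $\dot Q=(\rho x,1-\rho y)$ is orthogonal to the last term of $G$ in \eqref{eq:G}. On $\Theta$, \eqref{eq:psi} and \eqref{eq:G} give
\[
\dot Q^\top\theta\le Q+\tfrac12\rho d^2,\qquad\dot Q^\top\dot\Psi\ge(1-3\rho d)\psi\ge\tfrac12\psi,\qquad\|G_x\|^2-G_y^2\ge\tfrac12\|\zeta\|^2-4d^2.
\]
Since $Q$ is quadratic, it follows for $0\le\alpha\le1/2$ that
\[
Q(\theta-\alpha G)\ge(1-\alpha)Q(\theta)+\alpha\big(\tfrac12\eta\psi-\tfrac32\rho d^2\big)+\tfrac14\rho\alpha^2\|\zeta\|^2.
\]
On $\Theta$ we have $\psi\ge d^2/5$ and $\psi\ge d^{1+\nu}/5$, so $\eta\psi/2-3\rho d^2/2\ge\eta d^{1+\nu}/20$. Also $\|\zeta\|^2\ge1/(2|\mB|)$, because $|\mB|\le N/2$. Hence every buffered scheme satisfies
\begin{equation}\label{eq:drift}
Q(\theta_s)\ge(1-\alpha_s)Q(\theta_{s-1})+c\alpha_s\|\theta_{s-1}\|^{1+\nu}+c\alpha_s^2/|\mB_s|.
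\end{equation}
In particular, $Q$ stays positive, since $Q(\theta_0)\ge1/2$.

An initial segment of a buffered scheme is again a buffered scheme, so we need only consider the last iterate $\theta_*$. We discard updates with $\alpha_s=0$. Since $Q\le2d$ on $\Theta$, it suffices to prove
\begin{equation}\label{eq:goal}
Q(\theta_*)\gtrsim(\sqrt NR)^{-1-\nu}+(NTR)^{-1}.
\end{equation}
Let $t_s=\sum_{j\le s}\alpha_j$, with final value $t_*$. Note that $1-\alpha_s\ge e^{-2\alpha_s}$. If $t_*\le3$, then $Q(\theta_*)\ge e^{-6}/2$, and \eqref{eq:goal} holds. Otherwise choose $s_1$ and $s_2$ with $t_*-t_{s_1}\in[5/2,3]$ and $t_*-t_{s_2}\in[1,3/2]$. Define $\varphi(t)=\|\theta_{s-1}\|$ for $t\in[t_{s-1},t_s)$. Iterating \eqref{eq:drift} gives
\[
Q(\theta_*)\gtrsim\int_{t_{s_1}}^{t_*}\varphi^{1+\nu}+\sum_{s>s_1}\frac{\alpha_s^2}{|\mB_s|}.
\]
By the Cauchy-Schwarz inequality and (iii), the sum is at least $1/(NTR)$. By Jensen's inequality, it remains to show that
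\begin{equation}\label{eq:exc}
\int_{t_{s_1}}^{t_*}\varphi\gtrsim\frac1{\sqrt NR}.
\end{equation}

{\sc Step 3: the effect of limited memory.} Cut the updates $s_1+1,\dots,s_2$ greedily into maximal runs whose mini-batches together contain at most $3N/4$ observations. Any run but the last, together with the next update, uses more than $3N/4$ observations. By (i), more than $N/4$ reads occur between its first update and the first update of the next run. By (ii), there are at most $4R+1\le5R$ runs.

Fix a run. Let $[a,b]$ be its time interval, and let $l=b-a\le2$. Let $U$ be the set of observations that it does not use, so that $|U|\ge N/4$. Put $w(t_s)=\one_U^\top x_s/\sqrt{|U|}$, so that $|w(t_s)|\le\|\theta_s\|$. By \eqref{eq:G},
\[
|w(t_s)-w(t_{s-1})-\alpha_s\gamma_s|\le2\alpha_s\|\theta_{s-1}\|,\qquad\gamma_s=\frac1{\sqrt{|U|}}\Big(\frac{|U|}N-\frac{|\mB_s\cap U|}{|\mB_s|}\Big).
\]
Let $\gamma=1/(2\sqrt N)$. Then $|\gamma_s|\le4\gamma$ for every $s$, and $\gamma_s\ge\gamma$ during the run. Put $\Lambda=\int_a^{b+l/16}\varphi$, noting that $b+l/16<t_*$. Summing over the run gives
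\[
\gamma l\le w(b)-w(a)+2\Lambda.
\]
Now let $t'\in\{a,b\}$ and $t\in[t',t'+l/16]$. Summing from $t'$ to the last time $t_s\le t$ gives $|w(t')|\le\varphi(t)+\gamma l/4+2\Lambda$. Averaging over $t$ gives $|w(t')|\le16\Lambda/l+\gamma l/4+2\Lambda$. Combining these bounds, we find $\gamma l/2\le(32/l+6)\Lambda\le44\Lambda/l$. Thus $\Lambda\ge\gamma l^2/88$.

The enlarged intervals $[a,b+l/16]$ cover $[t_{s_1},t_{s_2}]$, which has length at least one. By the finite Vitali covering lemma, some disjoint subfamily has total length at least $1/3$. For this subfamily $\sum l\ge1/4$, and it has at most $5R$ members, so $\sum l^2\ge1/(80R)$. Summing the bounds on $\Lambda$ proves \eqref{eq:exc}, and hence part (a).

{\sc Step 4: part (b).} The second problem is \eqref{eq:hard} with $\eta=\rho=0$. It satisfies (C1)--(C4), and $\Delta(\theta)=\|\theta\|^2/2$. As in \citet{safran}, we bound the variance added in each pass. If $\sum_rh_r\le1$, the last coordinate of $\wh\theta_R$ is at least $e^{-2}$, and we are done. So assume $\sum_rh_r>1$.

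In iteration $r$, write $\alpha=\alpha^{(r)}$ and $S=KT_rM$. This iteration maps $x$ to $(1-\alpha)^Sx-Z_r$, where
\[
Z_r=\sum_{s=1}^S\alpha(1-\alpha)^{S-s}\,n^{-1}\sum_{i\in\mB_s}\zeta_i.
\]
The $Z_r$ are independent and have mean zero. Let $k=\lfloor K/2\rfloor\ge K/3$, and let $U$ and $U'$ be the unions of the first $k$ and of the last $k$ buffers. With $\chi=(1-\alpha)^{T_rM}\le e^{-h_r/K}$, we have
\[
(\one_{U'}-\one_U)^\top Z_r=(1-\chi^k)(1-\chi^{K-k})\ge(1-e^{-h_r/3})^2.
\]
Hence $\|Z_r\|^2\gtrsim\min\{1,h_r\}^4/N$. Let $r_1$ be the largest index with $\sum_{r\ge r_1}h_r\ge1$. The iterations after $r_1$ together multiply $x$ by at least $e^{-2}$, and $\sum_{r\ge r_1}\min\{1,h_r\}\ge1$. By H\"older's inequality,
\[
E\|\wh\theta_R\|^2\ge e^{-4}\sum_{r\ge r_1}E\|Z_r\|^2\gtrsim\frac1N\sum_{r\ge r_1}\min\{1,h_r\}^4\ge\frac1{NR^3}.
\]
This proves part (b).\qed

\end{document}
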